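# SET MEMBERSHIP ESTIMATION OF NONLINEAR REGRESSIONS WITH UNKNOWN WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Set Membership estimation of a nonlinear regression starts from a bound on a weighted norm of its gradient. In practice the weights are taken from the data. This paper determines what that costs in worst-case uniform error, when $N$ measurement points can be placed freely in a cube of fixed dimension $n\ge2$. With exact data the cost is a constant factor: one set of points and one algorithm are optimal in order for all weights at once. With bounded noise and points fixed in advance, the least factor valid for all weights is of the order of the inverse Ackermann function of $N$. Both orders are attained by a central function whose weights are selected by the validation test. The choice of points is essential, since the planar Hammersley set, which is optimal in order for any known weights, loses at least a factor of order $\sqrt N$.

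**Keywords:** Nonlinear Identification, Set Membership Identification, Experiment Design, Optimal Recovery.

## 1. INTRODUCTION

Let the output of a system depend on a regression vector $w\in W=[0,1]^n$ through an unknown function $f^o$, and let measurements

$$z_p=f^o(p)+e_p,\qquad |e_p|\le\varepsilon,\qquad p\in P$$

be taken on a set $P$ of at most $N$ points, called the design.

In (Milanese and Novara 2002), a weighted Euclidean norm of $\nabla f^o$ is assumed to be bounded. The assumption is validated against the data, and $f^o$ is estimated by the central function, the mean of an upper and a lower bound. The weights matter a great deal when the partial derivatives differ in size. That paper suggests obtaining them from a neural network or from the data themselves, and then treats them as known. We ask how much accuracy is necessarily lost when the weights come from the data.

For known weights, the optimal error is given by a covering problem, and choosing the points sequentially does not help, see e.g. (Sukharev 1978, Traub and Woźniakowski 1980). Unknown anisotropy has been studied under stochastic noise, see e.g. (Lepski 2015), and in approximation theory under the name of universality. A linear subspace serving all anisotropic smoothness classes needs an extra factor $(\log N)^{n-1}$ in its dimension (Temlyakov 1988). Universal algorithms with near-optimal rates from random samples are given in (Adcock and Gupta 2026).

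The closest result is (Temlyakov 2023), where optimal uniform rates on periodic anisotropic classes are obtained from one digital net. There, one model is computed for each anisotropy, and the model with the smallest *true* uniform error is selected. This step needs information beyond the samples, as is pointed out for its $L_2$ version in (Dai and Temlyakov 2023, Comment 1.1). The example in Section 5 shows that, on a standard net, the samples alone can be far from sufficient.

In this paper only the samples are used. Let $r+\varepsilon$ be the optimal error for known weights. For fixed $n\ge2$, we construct a design and an algorithm, independent of the weights and of $\varepsilon$, with error

$$O\big(r+\alpha(N)\,\varepsilon\big)$$

where $\alpha$ is the inverse Ackermann function. We prove that no design fixed in advance achieves a smaller order than $\alpha(N)$ for all weights, while two successive batches of measurements remove this factor. With exact data, the same design recovers every anisotropic Hölder class with exponents in $(0,1]$ at the optimal rate, with no logarithmic loss.

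The design is built from the polynomial nets of (Faure 1982, Niederreiter 1992). The recursion producing $\alpha$ is of a kind familiar from superconcentrators and range queries (Dolev *et al.* 1983, Alon and Schieber 1987). The lower bound iterates the pigeonhole argument called the finite convergence principle in (Tao 2008).

## 2. PROBLEM FORMULATION

Throughout, $n\ge2$, and $C$ denotes constants depending only on $n$. For a vector $\mu$ of weights, let $\|x\|_\mu\doteq(\sum_i\mu_i^2x_i^2)^{1/2}$.

**Assumptions on $f^o$:** for some unknown $\mu\in(0,\infty)^n$,

$$f^o\in K(\mu)\doteq\{f:\ |f(w)-f(v)|\le\|w-v\|_\mu,\ \forall w,v\in W\}$$

**Assumptions on noise:** $|e_p|\le\varepsilon$ for all $p\in P$. ■

For $C^1$ functions, membership in $K(\mu)$ is the condition $\|\nabla f\|_2^\nu\le\gamma$ of (Milanese and Novara 2002), with $\mu_i=\gamma/\sqrt{\nu_i}$. Define

$$r_N(\mu)\doteq\inf_{|P|\le N}\ \max_{w\in W}\ \min_{p\in P}\|w-p\|_\mu$$

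If $\mu$ is known, the optimal worst-case uniform error is $r_N(\mu)+\varepsilon$. Indeed, nearest neighbor interpolation gives the upper bound, and zero data are consistent with both functions $\pm(\varepsilon+\min_p\|w-p\|_\mu)$.

**Problem:** Find the order of the *price of unknown weights*

$$\Pi_N(\varepsilon)\doteq\inf_{P,\hat f}\ \sup_{\mu,\ f^o\in K(\mu),\ e}\ \frac{\|f^o-\hat f\|_\infty}{r_N(\mu)+\varepsilon}$$

where $|P|\le N$ and $\hat f$ is any estimate computed from the data. ■

**Definition 1.** Validation and central function

A nonnegative pair $(\mu,\varepsilon)$ is *validated* if $|z_p-z_{p'}|\le2\varepsilon+\|p-p'\|_\mu$ for all $p,p'\in P$. Its *central function* is $f^c\doteq(f_U+f_L)/2$, where

$$f_U(w)\doteq\min_p(z_p+\varepsilon+\|w-p\|_\mu),\qquad f_L(w)\doteq\max_p(z_p-\varepsilon-\|w-p\|_\mu)$$

■

For a validated pair, $f_U$ and $f_L$ belong to $K(\mu)$ and are within $\varepsilon$ of the data. The same therefore holds for $f^c$.

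**Definition 2.** Inverse Ackermann function

Let $A_0(x)\doteq x+1$ and $A_{D+1}(x)\doteq A_D^{(x+1)}(x)$, where the superscript denotes iteration. Then $\alpha(N)\doteq\min\{D\ge1:A_D(2)\ge N\}$. ■

Given integers $q\ge2$ and $m\ge0$, a *shape* is a vector $a$ of $n$ nonnegative integers with sum $m$. We write $q^a\doteq(q^{a_1},\dots,q^{a_n})$ and

$$\rho_a(w,v)\doteq\max_iq^{a_i}|w_i-v_i|$$

The following lemma reduces all weights to shapes.

**Lemma 1.** Let $N\le q^{m+l}$ for an integer $l\ge0$. For every $\mu$ there is a shape $b$ such that $K(\mu)\subseteq K(\gamma q^b)$, with $\gamma=2q^{l+1}r_N(\mu)$.

**Proof.** For $r>r_N(\mu)$, the cube is covered by $N$ boxes with sides $\min(1,2r/\mu_i)$. Hence $\prod_i\max(1,\mu_i/2r)\le N$. This shows that $r_N(\mu)>0$, and the inequality extends to $r=r_N(\mu)$. For this $r$, the integers $b_i'=\lfloor\log_q\max(1,\mu_i/2r)\rfloor$ have sum at most $m+l$ and satisfy $\mu_i\le2rq^{b_i'+1}$. Take any shape with $b_i\ge b_i'-l$ for all $i$. ■

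Two functions that fit the same data with different shapes can be compared only through the design. This leads to the following notion.

**Definition 3.** Chains

An *$(a,b)$-chain at $w$* is a sequence $w=v_0,v_1,\dots,v_J=w$ with $v_1,\dots,v_{J-1}\in P$. Each link $(v_{l-1},v_l)$ has a type, $a$ or $b$. The first link has type $a$ and the last has type $b$. The length $\ell_l$ of a link is measured by $\rho_a$ or $\rho_b$, according to its type. ■

## 3. CONSTRUCTION OF THE DESIGN

In this section we construct a design with short chains for all pairs of shapes. It consists of a net and of sparser layers, whose points form clusters that are tight for $\rho_b$ but spread out for $\rho_a$. Moving inside one cluster gives enough freedom to reach a sparser layer with larger clusters. A chain climbs through the layers from both of its ends, until the two halves meet. The layers are indexed by a tree.

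**Lemma 2.** If $k\le l<A_D(k)$, the integers $k,\dots,l$ carry a tree with root $k$ and depth at most $D$, in which each node $j$ has at most $j+1$ children, all larger than $j$.

**Proof.** For $D=0$ there is one node. For $D+1$, the $k+1$ intervals $[A_D^{(i)}(k+1),A_D^{(i+1)}(k+1))$, $0\le i\le k$, cover $k+1,\dots,l$. Apply the case $D$ to each nonempty piece and attach the roots to $k$. ■

**Constants.** Fix a power of two $d\ge8(n+1)$. Fix a power of two $q$ with

$$q>2^n,\qquad q\ge n+2d+4,\qquad q^{2d}2^{1-q}<1$$

and let $\mathbb F$ be the field with $q$ elements. By the last inequality, a random coloring $\chi:\mathbb F^d\to\{0,1\}$ has, with positive probability, no monochromatic affine line. Fix such a coloring.

Fix distinct elements $\xi_1,\dots,\xi_n$ and $\zeta_\lambda,\eta_\lambda$ of $\mathbb F$, where the *label* $\lambda$ runs from $1$ to $d+2$. Fix $k_0\ge2$ such that

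$$2^k\ge(d+3)\big((n+1)k+1\big),\qquad\forall k\ge k_0\tag{1}$$

For $m<N$, Lemma 2 gives a tree on $k_0,\dots,m$ of depth at most $\alpha(N)$. The tree is empty if $m<k_0$.

**Strings.** Put $X_i\doteq X-\xi_i$. For a vector $h$ of nonnegative integers, put $\mathbf X^h\doteq\prod_iX_i^{h_i}$, and let $h+k$ denote the addition of $k$ to each entry.

A *string* is an $n$-tuple $u$ of power series $u_i=\sum_{l\ge0}u_{il}X_i^l$ over $\mathbb F$. After identifying $\mathbb F$ with the digits $0,\dots,q-1$, it represents the point with coordinates $\sum_lu_{il}q^{-l-1}$. Every point of $W$ has such a representation.

Write $u\equiv_hv$ if $u_i\equiv v_i \bmod X_i^{h_i}$ for all $i$. Then $u\equiv_{a+k}v$ implies $\rho_a(u,v)\le q^{-k}$. A polynomial is identified with the string of its expansions at $\xi_1,\dots,\xi_n$. By the Chinese remainder theorem, every string is $\equiv_h$ to a polynomial of degree less than $\sum_ih_i$.

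Given a length $L$ and an offset $0\le o<L$, the *windows* of coordinate $i$ are the groups of $L$ digits starting at positions $o,o+L,\dots$. The content of the window starting at $s$ is

$$[u_i]_s\doteq\sum_{l<L}u_{i,s+l}X_i^l\ \in\ \mathbb F[X]/X_i^L$$

To *scramble* the coordinate by a permutation of $\mathbb F[X]/X_i^L$ is to apply that permutation to every window. The first $o$ digits are left unchanged.

**Base layer.** This consists of the $q^m$ polynomials of degree less than $m$.

**Climbing layers.** Let $k$ be a node with parent $j$, and put $B=2^k$, $L=dB$. There is one layer for each choice of a coordinate, a label $\lambda$, and numbers $o,c_1,\dots,c_n\in\{0,B,\dots,L-B\}$. We describe it for coordinate 1.

Write $x\in\mathbb F[X]/X_1^L$ as $\sum_{l<d}X_1^{lB}x_l$ with $\deg x_l<B$. Define

$$S(x)\doteq\big(x_0(\eta_\lambda),\dots,x_{d-1}(\eta_\lambda)\big)\in\mathbb F^d$$

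$$E\doteq\ker S\cap\{\mathbf X^cG \bmod X_1^L:\ \deg G<(n+1)B\}$$

$$Z\doteq\{x\in\ker S:\ X_1^{3L/4}\text{ divides }x\}$$

We have $\dim Z=d(B-1)/4\ge(n+1)B\ge\dim E$. Hence some linear automorphism $T$ of $\ker S$ maps $E$ into $Z$. Extend $T$ by the identity on a complement of $\ker S$, so that $ST=S$.

Call $x$ *active* if $\chi(S(x))=1$. Put $\sigma(x)=Tx$ for active $x$, and $\sigma(x)=x$ otherwise. This is a permutation, because it permutes each fiber of $S$. Let $\tau$ scramble coordinate 1 by $\sigma$, with offset $o$. The layer consists of the $q^{m+1-j}$ strings

$$\tau(F),\qquad\deg F\le m+nj,\qquad(X-\zeta_\lambda)^{(n+1)j}\mid F$$

**Closing layers.** Let $k$ be any node, and put $t_k=6d2^k$, $L_k=d^22^k$. There is one layer for each label $\lambda$, set $I\subseteq\{1,\dots,n\}$ and vector $c\in\{0,\dots,L_k-1\}^n$. For $i\in I$, choose a linear automorphism of $\mathbb F[X]/X_i^{L_k}$, independent of $\lambda$, which maps

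$$\Big\{G\prod_{l\ne i}X_l^{c_l}\bmod X_i^{L_k}:\ \deg G<nt_k\Big\}\tag{2}$$

into the multiples of $X_i^{t_k}$. It exists because $L_k\ge(n+1)t_k$. Let $\tau^*$ scramble each coordinate $i\in I$ by this map, with offset $c_i$. The layer consists of the $q^{m-k}$ strings

$$\tau^*(F),\qquad\deg F<m,\qquad(X-\zeta_\lambda)^k\mid F$$

**The design.** Let $P$ be the set of points represented by the strings of all layers. Its size is at most

$$q^m+C\sum_j(j+1)q^{m+1-j}+C\sum_k2^{nk}q^{m-k}\le C_0q^m$$

where $C_0$ depends only on $n$. Take the largest $m\ge0$ with $C_0q^m\le N$, or $m=0$ if there is none. Then $|P|\le N\le Cq^m$.

The next lemma allows a window of a climbing layer to be switched on or off. It uses the characteristic of $\mathbb F$, through the identity

$$X_i^{2^l}=X_{i'}^{2^l}+(\xi_{i'}-\xi_i)^{2^l}\tag{3}$$

**Lemma 3.** Consider a climbing layer for coordinate 1 and a window starting at $s$. Let $0\le h_1-s\le3L/4$, $\deg G<B$ and $G(\eta_\lambda)\ne0$. Then, for every polynomial $F$, this window of $F+\theta\mathbf X^hG$ is active for some $\theta\in\mathbb F$ and inactive for another.

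**Proof.** By the choice of $\chi$, it suffices to show that $S([\mathbf X^hG]_s)\ne0$. By (3), $\mathbf X^hG=X_1^s\,R\,V(X_1^B)$, where $V$ is a polynomial with $V(0)\ne0$ and

$$R=X_1^{h_1-s}\,G\prod_{i\ge2}X_i^{h_i\bmod B}$$

We have $\deg R<3L/4+nB\le L$ and $R(\eta_\lambda)\ne0$. Write $R=\sum_{l<d}X_1^{lB}R_l$ with $\deg R_l<B$, and let $l$ be the first index with $R_l(\eta_\lambda)\ne0$. Entry $l$ of $S([\mathbf X^hG]_s)$ is $V(0)R_l(\eta_\lambda)\ne0$. ■

Now fix shapes $a,b$, and let $a\wedge b$ be their componentwise minimum. Put $t=\max_i(b_i-a_i)$, and number the coordinates so that $t=b_1-a_1$. Suppose for the moment that $t\ge3d2^{k_0}$, and let $k^*$ be the largest integer with $3d2^{k^*}\le t$. Since $t\le m$, it is a node of the tree. For $k_0\le k\le k^*$, define

$$h(k)\doteq(b_1-2^k,\ b_2+k,\dots,b_n+k),\qquad Y_{k\lambda}\doteq(X-\zeta_\lambda)^{(n+1)k}(X-\eta_\lambda)$$

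**Definition 4.** Mobile strings

A design string $u$ is *$k$-mobile* if there are a label $\lambda$ and a linear space $H$ of multiples of $\mathbf X^{h(k)}$, of degree less than $m$, such that:

i) $H$ meets every residue class modulo $Y_{k\lambda}$;

ii) for every $\Delta\in H$ there is a design string $u^\Delta\equiv_{a+k}u+\Delta$ with $\rho_b(u,u^\Delta)\le C_1q^{-k}$, where $C_1\doteq q^{k_0+2^{k_0}}$. ■

Since $h(k)\ge a\wedge b$, we always have $u^\Delta\equiv_{a\wedge b}u$.

Every base string is $k_0$-mobile. To see this, take $u^\Delta=u+\Delta$, and let $H$ contain all multiples of $\mathbf X^{h(k_0)}$ of degree less than $m$. Its dimension is $2^{k_0}-(n-1)k_0\ge\deg Y_{k_0\lambda}$, and $\mathbf X^{h(k_0)}$ is coprime to $Y_{k_0\lambda}$.

**Lemma 4.** Let $k\le k^*$ be a child of $j$, and let $u$ be $j$-mobile. Then there are a move $u^\Delta$ and a $k$-mobile string $v$ with $v\equiv_{a+j}u^\Delta$.

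**Proof.** Let $\lambda$ and $H$ be the label and the space of $u$. Put $B=2^k$ and $L=dB$.

*Choice of the layer.* We need $s_a,s_b\equiv o \bmod L$ such that

$$0\le a_1+j-s_a<3L/4,\qquad0\le b_1-B-s_b<L/2$$

The first condition can be met for $3d/4$ of the $d$ offsets and the second for $d/2$ of them, so some offset meets both. Since $t\ge3L$,

$$s_a+L\le a_1+2L\le b_1-L<s_b\tag{4}$$

Obtain $c_1$ from $b_1-B-s_b$, and $c_i$ from $(b_i+k)\bmod L$ for $i\ge2$, by rounding down to a multiple of $B$. We use the climbing layer of $k$ for coordinate 1 with parameters $\lambda,o,c$.

*Entering the layer.* Apply $\sigma^{-1}$ to the windows of $u_1$ that start before $s_a$. Take a polynomial of degree less than $m+nj$ which is $\equiv_{a+j}$ to the resulting string. If $s_a\ge0$, add a scalar multiple of $\mathbf X^{a+j}$ making the window at $s_a$ inactive, by Lemma 3. If $s_a<0$, the first $a_1+j$ digits precede all windows, and nothing is added. Call the result $F_1$.

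Every $\Delta\in H$ is divisible by $X_1^{s_b}$. By (4), it does not affect the window at $s_a$ or any earlier digit of coordinate 1. Therefore

$$\tau(F_1+\Delta)\equiv_{a+j}u+\Delta\equiv_{a+j}u^\Delta,\qquad\forall\Delta\in H$$

By i), there are $\Delta_1,\Delta_2\in H$ such that $F_1+\Delta_1$ and $\Delta_2$ are divisible by $(X-\zeta_\lambda)^{(n+1)j}$, and $\Delta_2(\eta_\lambda)\ne0$. Here $\Delta_2=\mathbf X^{h(j)}G$ with $\deg G<B$, and $0\le h(j)_1-s_b\le3L/4$. By Lemma 3, for some $\theta$ the window at $s_b$ of $F=F_1+\Delta_1+\theta\Delta_2$ is active. The string $v=\tau(F)$ belongs to the layer and satisfies the required congruence, with $\Delta=\Delta_1+\theta\Delta_2$.

*Property ii) for $v$.* Let $H''$ consist of the multiples of $\mathbf X^{h(k)}(X-\zeta_\lambda)^{(n+1)j}$ of degree less than $m$, and put

$$H'\doteq\{\Delta\in H'':S([\Delta]_{s_b})=0\}$$

For $\Delta\in H'$, the string $v^\Delta=\tau(F+\Delta)$ belongs to the same layer. We have $v^\Delta\equiv_{a+k}v+\Delta$, because $s_b\ge a_1+k$ and only coordinate 1 is scrambled.

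By (3), $X_i^L$ is constant modulo $X_1^L$, so the choice of $c$ gives $[\Delta]_{s_b}\in E$. The window at $s_b$ is active for both $F$ and $F+\Delta$. Its contents in $v$ and $v^\Delta$ therefore differ by $T[\Delta]_{s_b}\in Z$. Thus $v_1$ and $v_1^\Delta$ share their first $s_b+3L/4\ge b_1+k$ digits. For $i\ge2$, the coordinates differ by $\Delta$, which is divisible by $X_i^{b_i+k}$. Hence $\rho_b(v,v^\Delta)\le q^{-k}$.

*Property i) for $v$.* By (1),

$$\dim H''=2^k-(n-1)k-(n+1)j\ge(d+1)\big((n+1)k+1\big)$$

By the Chinese remainder theorem, $H''$ maps onto the direct sum of the $d+1$ spaces $\mathbb F[X]/Y_{k\lambda'}$, $\lambda'\ne\lambda$. If $H'$ mapped onto none of these spaces, there would be $d+1$ independent linear functionals on $H''$ vanishing on $H'$. But $H'$ has codimension at most $d$. So i) holds for $H'$ and some label $\lambda'$. ■

**Theorem 5.** For all shapes $a,b$ and all $w\in W$, the design $P$ admits an $(a,b)$-chain at $w$ with

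$$J\le4\alpha(N)+7,\qquad\sum_{l=1}^J\ell_l^\beta\le C/\beta,\quad\forall\beta\in(0,1]$$

**Proof.** Represent $w$ by a string. If $t<3d2^{k_0}$, use the chain $w,u,w$, where $u\equiv_aw$ is a base string. Its lengths are at most $1$ and $q^t\le C$.

Otherwise, start with a link of type $a$ from $w$ to a base string $\equiv_aw$. Apply Lemma 4 along the path of the tree from $k_0$ to $k^*$. Leaving node $j$ takes one link of type $b$ and one of type $a$, each of length at most $C_1q^{-j}$. We reach a $k^*$-mobile string $u\equiv_{a\wedge b}w$, with label $\lambda$ and space $H$.

Consider the closing layers of $k^*$ with $I=\{i:b_i>a_i\}$ and $c=(a\wedge b)\bmod L_{k^*}$. For $i\in I$, a window starts at $a_i$. Hence $\tau^*$ and its inverse preserve the relations $\equiv_a$ and $\equiv_{a\wedge b}$.

Take $F_0\equiv_a(\tau^*)^{-1}(u)$ of degree less than $m$. Choose $\Delta\in H$ such that $F=F_0+\Delta$ is divisible by $(X-\zeta_\lambda)^{k^*}$. Then $\tau^*(F)$ is a design string. Since $X_i^{a_i}$ divides $\Delta$ for $i\in I$, we have $\tau^*(F)\equiv_au+\Delta\equiv_au^\Delta$. Two more links, through $u^\Delta$, thus lead to $\tau^*(F)\equiv_{a\wedge b}w$.

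Repeat the construction, starting instead with a link of type $b$ from $w$ to a base string $\equiv_bw$. It ends at a design string $\tau^*(F')\equiv_{a\wedge b}w$, possibly with another label.

It follows that $F-F'=\mathbf X^{a\wedge b}G$, with $\deg G<nt<nt_{k^*}$. By (3), for $i\in I$ the window of $F-F'$ at $a_i$ belongs to the space (2). So coordinate $i$ of $\tau^*(F)$ and of $\tau^*(F')$ have the same first $a_i+t_{k^*}>b_i$ digits. For $i\notin I$, we have $b_i=(a\wedge b)_i$. Hence $\tau^*(F)\equiv_b\tau^*(F')$, and one link of type $b$ joins the two halves.

The chain has at most $4\alpha(N)+7$ links. Five of them have length at most 1. The others are assigned to the nodes $j$ of the path, at most four to each node, and have length at most $C_1q^{-j}$. A geometric sum completes the proof. ■

## 4. WEIGHTS SELECTION AND OPTIMAL ERROR EVALUATION

In this section the price of unknown weights is evaluated. On the design of Section 3, consider the following algorithm:

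1. Minimize $\hat\gamma+\alpha(N)\hat\varepsilon$ over all shapes $a$ and all $\hat\gamma,\hat\varepsilon\ge0$ for which $(\hat\gamma q^a,\hat\varepsilon)$ is validated.
2. Return the central function $f^c$ of a minimizer.

The first step solves a linear program in two variables for each of the $O(\log^{n-1}N)$ shapes. The gradient ellipsoid of $K(\hat\gamma q^a)$ has volume proportional to $\hat\gamma^nq^m$. For a given $\hat\varepsilon$, the algorithm therefore selects, among the shapes, the validated ellipsoid of least volume.

**Theorem 6.** For all $\mu$, $f^o\in K(\mu)$, $\varepsilon\ge0$ and noise bounded by $\varepsilon$, this design and algorithm give

$$\|f^o-f^c\|_\infty\le C\big(r_N(\mu)+\alpha(N)\varepsilon\big)$$

**Proof.** By Lemma 1, $f^o\in K(\gamma q^b)$ for a shape $b$ and some $\gamma\le Cr_N(\mu)$. The pair $(\gamma q^b,\varepsilon)$ is validated, so

$$\hat\gamma+\alpha(N)\hat\varepsilon\le\gamma+\alpha(N)\varepsilon$$

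Take the $(a,b)$-chain at $w$ of Theorem 5. Follow $f^c$ along its links of type $a$, and $f^o$ along those of type $b$. Every change of function occurs at a design point, where $|f^c-f^o|\le\hat\varepsilon+\varepsilon$. Hence

$$|f^c(w)-f^o(w)|\le\sqrt n\,\max(\hat\gamma,\gamma)\sum_l\ell_l+J(\hat\varepsilon+\varepsilon)$$

and the claim follows. ■

An error $e_p'$ on the regressor, with $p+e_p'\in W$, changes $z_p$ by at most $\|e_p'\|_\mu$. It can be included in $\varepsilon$, which the algorithm does not need to know.

We now show that the factor $\alpha(N)$ is unavoidable. Put $\psi(x)\doteq2^{x^4}$.

**Lemma 7.** Let $\Phi:\mathbb N\to[0,2]$ be nondecreasing, and let $D\ge0$, $x_0\ge2$ be integers. There are integers $x_0\le x_1\le\dots\le x_D$ such that $y\doteq\psi(x_D)\le A_{2D+3}(x_0)$ and

$$\Phi(y)-\Phi(x_j)\le1/\psi(x_{j-1}),\qquad j=1,\dots,D$$

**Proof.** From $A_2(x)=2^{x+1}(x+1)-1$ we get $2\psi(x)\le A_2^{(3)}(x)\le A_3(x)$ for $x\ge2$. This settles $D=0$.

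To pass from $D$ to $D+1$, write $A=A_{2D+3}$. Consider the intervals $[A^{(l)}(x_0),A^{(l+1)}(x_0)]$, $0\le l<2\psi(x_0)$. On one of them, say $[x_1,A(x_1)]$, the function $\Phi$ increases by at most $1/\psi(x_0)$. Apply the case $D$ starting from $x_1$. Then $y\le A(x_1)$, which gives the inequality for $j=1$. Moreover,

$$y\le A^{(2\psi(x_0))}(x_0)\le A_{2D+4}(2\psi(x_0))\le A_{2D+4}^{(2)}(x_0)\le A_{2D+5}(x_0)$$

■

**Theorem 8.** Let $\varepsilon>0$. For every design of at most $N$ points and every algorithm, there are $\mu$ with $r_N(\mu)\le\varepsilon$, a function $f^o\in K(\mu)$ and noise bounded by $\varepsilon$ such that

$$\|f^o-\hat f\|_\infty\ge\alpha(N)\,\varepsilon/22$$

**Proof.** If $\alpha(N)\le22$, use zero data and the constant functions $\pm\varepsilon$. Otherwise put $D=\lfloor(\alpha(N)-5)/2\rfloor\ge9$ and $M=\lfloor\log_2N\rfloor$. With $A=A_{2D+3}$, we have $N>A_{2D+4}(2)=A^{(3)}(2)\ge2^{A(D)}$. Thus $M\ge A(D)$.

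*Grids.* Project the design on the first two coordinates, keeping multiplicities. For $0\le i\le M$, let grid $i$ be the partition of the square into $2^M$ cells of size $2^{-i}\times2^{i-M}$. The *load* of a cell is its number of design points.

Let $2^M\Phi(x)$ be the average over $i$ of the number of points lying in cells of grid $i$ with load at most $x$. Then $\Phi\le2$. Apply Lemma 7 with $x_0=D$, and put $t=x_D^2$, so that $2t\le y\le M$.

For $0\le i\le M-t$, define a graph $\mathcal G_i$ on the cells of grids $i$ and $i+t$. Two cells of one grid are adjacent if their closures touch. Two cells of different grids are adjacent if they share a design point. Each cell meets exactly $2^t$ cells of the other grid, so its degree is at most $8+\min(\text{load},2^t)$.

*A cell with a small neighborhood.* Call a cell $Q_1$ *bad* if it starts a walk $Q_1,\dots,Q_j$, with $j\le D$, such that $Q_j$ has load greater than $x_j$ and each earlier $Q_l$ has load at most $x_l$. We count bad cells by following these walks backwards.

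At most $4\cdot2^M/y$ cells have load greater than $y$. Each of them is within distance $D-1$ of at most $(2^t+9)^D$ cells.

Let $\Omega_{ij}$ be the total load of the cells of $\mathcal G_i$ whose load lies in $(x_j,y]$. Their degrees sum to at most $9\Omega_{ij}$. So at most $9\Omega_{ij}(x_{j-1}+8)^D$ of the above walks with $j$ cells end in one of them. Since $2t\le M$, the average of $\Omega_{ij}$ over $i$ is at most

$$4\cdot2^M\big(\Phi(y)-\Phi(x_j)\big)\le4\cdot2^M/\psi(x_{j-1})$$

The average number of bad cells is therefore at most

$$2^M\left[\frac{4(2^t+9)^D}{\psi(x_D)}+\sum_{j=1}^D\frac{36(x_{j-1}+8)^D}{\psi(x_{j-1})}\right]<2^M$$

because every $x_j\ge D\ge9$.

Hence some $\mathcal G_i$ has a cell $Q_1$ which is not bad. All cells within distance $D-1$ of it have load at most $x_D$, so their number is at most $(x_D+9)^D<2^t$. Consequently, some cell $Q'$ of the other grid meets $Q_1$ but is at graph distance at least $D$ from it.

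*Two indistinguishable functions.* Let $\phi$ be the graph distance from $Q_1$, truncated at $D$. Assign the values of $\phi$ to the cell centers of grid $i$. They are 1-Lipschitz for the distance $\max(2^i|w_1-v_1|,\,2^{M-i}|w_2-v_2|)$. Extend them to a function $f$ of $w_1,w_2$ with the same Lipschitz constant. On each cell of the grid, $f$ is within $1/2$ of $\phi$. Construct $g$ in the same way from grid $i+t$.

Then $|f-g|\le2$ on the design, while $|f-g|\ge D-1$ on $Q_1\cap Q'$. The data $\varepsilon(f+g)/2$ are consistent with both $\varepsilon f$ and $\varepsilon g$. For one of these two functions, the error is at least $\varepsilon(D-1)/2\ge\alpha(N)\varepsilon/22$.

Finally, $\varepsilon f\in K(\mu)$ for $\mu=\varepsilon(2^i,2^{M-i},n^{-1/2},\dots,n^{-1/2})$. The cell centers, with the remaining coordinates equal to $1/2$, show that $r_N(\mu)\le\varepsilon$. The same holds for $\varepsilon g$, with $i+t$ in place of $i$. ■

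Theorems 6 and 8 solve the problem of Section 2:

$$1\le\Pi_N(0)\le C,\qquad\frac{\alpha(N)}{44}\le\Pi_N(\varepsilon)\le C\alpha(N),\quad\forall\varepsilon>0$$

The next result treats unknown Hölder exponents and sequential measurements. The rate in its first part is the classical optimal one for known exponents. Its second part uses pairwise comparisons, as in minimum distance estimation (Yatracos 1985).

**Theorem 9.**

i) Let the data be exact, and let $|f^o(w)-f^o(v)|\le\kappa\sum_i|w_i-v_i|^{\beta_i}$ on $W$, with $0<\beta_i\le1$. On the design of Section 3, an algorithm independent of $\kappa$ and $\beta$ has uniform error at most $C(n,\beta)\,\kappa N^{-\bar\beta}$, where $1/\bar\beta=\sum_i1/\beta_i$.

ii) Suppose that at most $N$ measurements are taken in two batches, the second being chosen after the first is observed. Under the assumptions of Section 2, the error $C(r_N(\mu)+\varepsilon)$ is attainable without knowledge of $\mu$ or $\varepsilon$.

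**Proof.**

i) The function $\omega(x)=\sum_{l\ge1}l^{-3}x^{1/l}$ is increasing and subadditive, so each $\omega(\rho_a)$ is a metric. By Theorem 5, the sum of $\omega$ over the lengths of a chain is at most $C$. Choose the shape $a$ for which the data have the least Lipschitz constant in $\omega(\rho_a)$, and interpolate them with that constant.

Take a shape $b$ with $b_i\ge m\bar\beta/\beta_i-1$. Then $|w_i-v_i|^{\beta_i}\le q^{1-m\bar\beta}\rho_b(w,v)^{\beta_i}$. Also, $x^{\beta_i}\le x+x^{1/l}\le l^3\omega(x)$ for any integer $l\ge\max(2,1/\beta_i)$. So $f^o$ has Lipschitz constant at most $C(n,\beta)\kappa N^{-\bar\beta}$ in $\omega(\rho_b)$, and the selected constant is no larger. Follow a chain as in Theorem 6.

ii) First measure the base layer. For each shape $a$, let $f_a$ be the nearest neighbor interpolant for $\rho_a$. Then, for each pair of distinct shapes, measure at a point where $|f_a-f_{a'}|\ge\frac12\|f_a-f_{a'}\|_\infty$. There are at most $(m+1)^{2n}$ pairs, so the largest $m$ compatible with the budget satisfies $N\le Cq^m$.

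By Lemma 1, some shape $b$ has $\delta\doteq\|f_b-f^o\|_\infty\le\varepsilon+Cr_N(\mu)$. Select the $f_a$ whose largest residual on the second batch is smallest. The residuals of both $f_a$ and $f_b$ are at most $\delta+\varepsilon$. Hence $\|f_a-f_b\|_\infty\le4(\delta+\varepsilon)$, and the claim follows. ■

## 5. EXAMPLE

This example shows that a well distributed design is not enough. Let $n=2$ and $N=U^2$, with $U=2^l\ge4$. For $0\le i<U$, let $i^*$ be obtained by reversing the $l$ binary digits of $i$. The Hammersley set consists of the points

$$p_{ij}=\frac1N\big(Ui^*+j,\ Uj^*+i\big),\qquad0\le i,j<U$$

**Known weights.** The set has a point in every dyadic rectangle of area $1/N$. By Lemma 1 with $q=2$, nearest neighbor interpolation has error at most $4\sqrt2\,r_N(\mu)+\varepsilon$ for every known $\mu$.

**Unknown weights.** Consider the exact data

$$z_{ij}=\min(i,\ j,\ U-1-i,\ U-1-j)$$

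Order the points by their first coordinate. Between consecutive points, either $i$ is unchanged and $j$ increases by one, or $j$ passes from $U-1$ to $0$ and both values vanish. The data are therefore interpolated by a function $f(w_1)$ of slope at most $N$. By symmetry, they are also interpolated by such a function $g(w_2)$. The data do not even reveal which regressor the system depends on.

We have $f\in K((N,1))$ and $g\in K((1,N))$, and $r_N\le1$ for both weights. Each function takes the values $0$ and $U/2-1$, so $\|f-g\|_\infty\ge U/2-1$. Every algorithm has error at least $(\sqrt N-2)/4$ on one of them. Multiplying the data by $\varepsilon$ gives the corresponding statement with noise.

**Comparison.** Table 1 collects the results.

| Design | Known weights | Unknown weights, $\varepsilon=0$ | Unknown weights, $\varepsilon>0$ |
|---|---|---|---|
| Hammersley set ($n=2$) | $\Theta(1)$ | $\Omega(\sqrt N)$ | $\Omega(\sqrt N)$ |
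| Best fixed design | $\Theta(1)$ | $\Theta(1)$ | $\Theta(\alpha(N))$ |
| Two batches | $\Theta(1)$ | $O(1)$ | $O(1)$ |

Table 1. Worst-case ratio of the uniform error to $r_N(\mu)+\varepsilon$.

## 6. CONCLUSIONS

The weights of a Set Membership regression model can be selected by the validation test alone, provided that the measurement points are suitably placed. In fixed dimension, the loss is a constant factor for exact data. For bounded noise and a fixed design it is of order $\alpha(N)$, which is unbounded, although $\alpha(N)\le3$ for all $N\le10^{10^8}$. A standard low-discrepancy design can instead lose a power of $N$.

The results determine orders of growth. The constants of the construction are very large, and the regressors are assumed to be freely assignable, which for a dynamic system requires steering them to the design points. Designs with moderate constants, and the extension to smoothness greater than one, remain open.
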